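\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Convergence of Dynamic Programming on the Semidefinite Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Lee's convergence theorems for Q-value iteration and policy iteration. The setting is the discrete-time linear quadratic regulator with a stabilizable and detectable system and a positive definite input weight. The main step is to observe that a certain two-by-two block matrix stays positive semidefinite along the iteration. As a result, the linear recursion that bounds the error from above also bounds it from below. This recovers Lee's matrix bounds and shows that Q-value iteration converges exponentially from every positive semidefinite initial matrix. Policy iteration from a stabilizing gain follows by comparison. One correction is needed: Lee's weighted-norm estimates are false in the norm in which they are stated. We give a counterexample and prove them, with the same weight and factor, in the norm induced on quadratic forms.
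\end{abstract}

\section{Introduction}

Value iteration and policy iteration have long been known to solve the linear quadratic regulator (LQR) problem~\cite{caines,hewer,anderson,bertsekas}. Lee~\cite{lee} studied their Q-function versions, Q-VI and Q-PI, for stabilizable and detectable systems. His main result bounds the error of Q-VI on both sides in the semidefinite order. It gives exponential convergence when the initial matrix dominates the optimal matrix $P^*$, and asymptotic convergence otherwise~\cite[Theorems~1--4]{lee}. The exponential bound carries over to Q-PI~\cite[Theorems~5 and~6]{lee}.

The upper bound is easy, and the work lies in the lower bound, for which three approaches are in use. The first takes the monotone limit of the iterates from zero and identifies it with $P^*$~\cite{anderson,bertsekas,lee}. This gives no rate, so a second, local analysis of the varying closed-loop matrices is added~\cite[Proposition~1]{lee},~\cite{song}. The second proves contraction in an invariant metric, which is defined in the interior of the cone~\cite{bougerol},~\cite[Appendix~B]{krauth}. The third represents the error exactly. In this way, Del Moral and Horton~\cite{delmoral} obtain global convergence at the closed-loop rate for controllable and observable systems, using Gramians, a dual Riccati equation and a uniform bound on a family of inverses. Lin and Xu~\cite{linxu} use the dual equation to obtain matrix bounds of the same shape as ours for the doubling algorithm.

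In this paper, the lower bound comes from a single induction. Let $P_k$ be the iterates of Q-VI, and let $Y_k$ be the iterates of policy evaluation for the optimal gain. Then
\[
\begin{bmatrix}P_k&P^*\\P^*&Y_k\end{bmatrix}\succeq0
\quad\Longrightarrow\quad
\begin{bmatrix}P_{k+1}&P^*\\P^*&Y_{k+1}\end{bmatrix}\succeq0,
\]
because one step applies a congruence and adds a semidefinite matrix. Positivity of the block matrix gives $P_k-P^*\succeq-(Y_k-P^*)$, and the right-hand side is explicit. One choice of $Y_0$ proves Lee's theorem on the cone. Another, after a short kernel argument, proves his global theorem with an exponential rate. The argument has no limit to identify, no product of varying matrices to estimate and no dual equation. It does not assume uniqueness of the Riccati solution, and it needs none of the three appendices of~\cite{lee}.

The contribution is this proof, which to our knowledge is new. Exponential convergence of the Riccati recursion is itself known. If only convergence without a rate is wanted, the monotone argument is of comparable length. The saving is that one argument now gives the cone bound, global convergence and the rate. The other ingredients are standard and are reproved here. The upper bound is obtained as in~\cite{lee}, the identity in Lemma~\ref{lem:orth} is the one behind the familiar formula for the difference of two Riccati updates~\cite[Lemma~2.2]{delmoral}, and the treatment of Q-PI follows~\cite{hewer,puterman,krauth}.

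We depart from the statements of~\cite{lee} in one place. The weighted-norm inequalities in~\cite[Theorems~3 and~6]{lee} are false as printed (Section~\ref{sec:example}), and we prove them in a corrected norm. The matrix bounds of those six theorems and the spectral-norm bound of~\cite[Corollary~1]{lee} are obtained unchanged.

{\bf Notation}: ${\mathbb S}^n_+$ is the cone of real symmetric positive semidefinite $n\times n$ matrices, and $\preceq$ is the associated order. The superscripts $T$, $H$ and $\dagger$ denote transpose, conjugate transpose and pseudoinverse. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_2$ for the spectral norm. A matrix is Schur if its spectral radius is less than one.

\section{Problem Formulation and Preliminaries}

The LQR problem is to minimize
\[
\sum_{t=0}^\infty\gamma^t v_t^T\Lambda v_t,\qquad
v_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\quad
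\Lambda=\begin{bmatrix}Q&0\\0&R\end{bmatrix},
\]
subject to $x_{t+1}=Ax_t+Bu_t$, where $x_t\in{\mathbb R}^n$, $u_t\in{\mathbb R}^m$ and $\gamma\in(0,1]$. The following hypotheses of~\cite{lee} are in force in all statements below.

\begin{assumption}\label{ass}
$R\succ0$, $Q=C^TC$, $(A,B)$ is stabilizable, and $(A,C)$ is detectable. The last condition means that $A^tx\to0$ whenever $CA^tx=0$ for all $t\ge0$.
\end{assumption}

For a gain $F\in{\mathbb R}^{m\times n}$, put
\[
A(F):=\begin{bmatrix}I\\F\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix},
\qquad M(F):=\gamma^{1/2}A(F).
\]
Let $\cF_\gamma$ be the set of gains for which $M(F)$ is Schur. Exchanging the two factors of $A(F)$ shows that these are the gains for which $\gamma^{1/2}(A+BF)$ is Schur. The policy evaluation operator
\[
\cL_F(Y):=\Lambda+M(F)^TYM(F)
\]
is affine and preserves the order $\preceq$.

Partition $P\in{\mathbb S}^{n+m}_+$ into blocks $P_{11},P_{12},P_{22}$ according to $(x,u)$. Its greedy gain is $K(P):=-P_{22}^\dagger P_{12}^T$. Since $P\succeq0$, the range of $P_{12}^T$ lies in that of $P_{22}$, and so
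\begin{equation}\label{eq:normal}
P_{12}^T+P_{22}K(P)=0.
\end{equation}
The Bellman operator is
\[
\cT(P):=\cL_{K(P)}(P).
\]
It maps ${\mathbb S}^{n+m}_+$ into itself and extends the operator of~\cite{lee}, which is defined when $P_{22}\succ0$ or $P=0$.

\begin{lemma}[Orthogonality]\label{lem:orth}
For every $P\succeq0$ and every gain $F$,
\begin{align}
\cT(P)&=\Lambda+M(F)^TPM(K(P)),\label{eq:mixed}\\
\cT(P)&\preceq\cL_F(P).\label{eq:greedy}
\end{align}
Moreover, $0\preceq P\preceq P'$ implies $\cT(P)\preceq\cT(P')$.
\end{lemma}
\begin{proof}
The first $n$ rows of $D:=M(F)-M(K(P))$ vanish. By~\eqref{eq:normal}, so do the last $m$ rows of $PM(K(P))$. Hence $D^TPM(K(P))=0$. This gives~\eqref{eq:mixed}, and also $\cL_F(P)=\cT(P)+D^TPD$, which gives~\eqref{eq:greedy}. Finally, $\cT(P)\preceq\cL_{K(P')}(P)\preceq\cL_{K(P')}(P')=\cT(P')$.
\end{proof}

The next lemma is the usual eigenvector test.

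\begin{lemma}[Stability]\label{lem:stab}
If $\cL_F(P)\preceq P$ for some $P\succeq0$, then $F\in\cF_\gamma$.
\end{lemma}
\begin{proof}
Let $M(F)v=\lambda v$ with $|\lambda|\ge1$ and $v=(x,u)$ complex. From $v^H\Lambda v+|\lambda|^2v^HPv\le v^HPv$ we get $u=0$ and $Cx=0$. Then $Ax=\gamma^{-1/2}\lambda x$, and detectability forces $x=0$.
\end{proof}

The matrix $P^*$ of the optimal Q-function satisfies
\begin{equation}\label{eq:bellman}
P^*=\cT(P^*),\qquad P^*\succeq0.
\end{equation}
We use no other property of $P^*$. Its existence is part of the problem formulation in~\cite{lee}, and for completeness we verify it at the end of Section~\ref{sec:pi}. Write
\[
F^*:=K(P^*),\qquad M:=M(F^*),\qquad \cL_*:=\cL_{F^*}.
\]
Since $\cL_*(P^*)=P^*$, Lemma~\ref{lem:stab} shows that $M$ is Schur, and for every symmetric $Y$,
\begin{equation}\label{eq:linear}
\cL_*^k(Y)-P^*=(M^k)^T(Y-P^*)M^k\to0.
\end{equation}

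\section{Value Iteration}

Q-VI is stated in Algorithm~\ref{alg:vi}. We compare it with the linear recursion~\eqref{eq:linear}, first from above and then from below.

\begin{algorithm}[h]
\caption{Q-VI}\label{alg:vi}
\begin{algorithmic}[1]
\State Choose $P_0=P\succeq0$.
\For{$k=0,1,\ldots$}
\State $P_{k+1}=\cT(P_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $P\succeq0$ and $k\ge0$,
\[
\cT^k(P)-P^*\preceq(M^k)^T(P-P^*)M^k,
\]
and the right-hand side tends to zero.
\end{theorem}
\begin{proof}
By~\eqref{eq:greedy} and induction, $\cT^k(P)\preceq\cL_*^k(P)$. Now use~\eqref{eq:linear}.
\end{proof}

The following theorem is the main step of the paper.

\begin{theorem}[Lower bound]\label{thm:lower}
If $P^*\preceq cP$ for some $c>0$, then for all $k\ge0$,
\begin{equation}\label{eq:lower}
\cT^k(P)-P^*\succeq(1-c)(M^k)^TP^*M^k.
\end{equation}
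In particular, if $P\succeq P^*$, then
\begin{equation}\label{eq:cone}
0\preceq\cT^k(P)-P^*\preceq(M^k)^T(P-P^*)M^k.
\end{equation}
\end{theorem}
\begin{proof}
Let $P_k:=\cT^k(P)$, $Y_k:=\cL_*^k(cP^*)$, and
\[
Z_k:=\begin{bmatrix}P_k&P^*\\P^*&Y_k\end{bmatrix},\qquad
G_k:=\begin{bmatrix}M(K(P_k))&0\\0&M\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:block}
Z_{k+1}=\begin{bmatrix}\Lambda&\Lambda\\\Lambda&\Lambda\end{bmatrix}+G_k^TZ_kG_k.
\end{equation}
Indeed, the diagonal blocks are the definitions of $P_{k+1}$ and $Y_{k+1}$, and the upper right block is~\eqref{eq:mixed} applied to $P^*$ with $F=K(P_k)$. Since
\[
Z_0\succeq\begin{bmatrix}c^{-1/2}I\\c^{1/2}I\end{bmatrix}P^*
\begin{bmatrix}c^{-1/2}I\\c^{1/2}I\end{bmatrix}^T\succeq0,
\]
every $Z_k$ is positive semidefinite. Evaluating $Z_k$ on vectors of the form $(v,-v)$ gives $P_k-P^*\succeq-(Y_k-P^*)$, which is~\eqref{eq:lower} by~\eqref{eq:linear}. The case $c=1$ and Theorem~\ref{thm:upper} give~\eqref{eq:cone}.
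\end{proof}

When $P_k\succ0$, the inequality $Z_k\succeq0$ says that $P^*P_k^{-1}P^*\preceq Y_k$. Thus the proof bounds $P_k$ from below by bounding its inverse from above, a device familiar from the information form of the Kalman filter~\cite{anderson}. The block form requires no inverse.

The two bounds are close to each other. For $P=\alpha P^*$ with $0<\alpha\ne1$, they place the error between $1-1/\alpha$ and $\alpha-1$ times the same matrix $(M^k)^TP^*M^k$, and these two numbers have the same sign.

We next pass to norms. Fix $\varepsilon>0$, put $r:=\rho(M)+\varepsilon$, and let $W$ be any matrix with
\begin{equation}\label{eq:lyap}
W\succ0,\qquad M^TWM\preceq r^2W.
\end{equation}
Since $M/r$ is Schur, the Lyapunov series $\sum_{t\ge0}r^{-2t}(M^t)^TM^t$ is one choice. It may be scaled so that $\lambda_{\max}(W)\le1$, as in~\cite{lee}, but this is not needed. For symmetric $E$, define
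\begin{equation}\label{eq:norm}
\|E\|_W:=\max_{v\ne0}\frac{|v^TEv|}{v^TWv}.
\end{equation}
Equivalently, $\|E\|_W$ is the least $s$ with $-sW\preceq E\preceq sW$.

\begin{theorem}[Contraction on the cone]\label{thm:norm}
If $P\succeq P^*$, then for all $k\ge0$,
\begin{align}
\|\cT^k(P)-P^*\|_W&\le r^{2k}\|P-P^*\|_W,\label{eq:W}\\
\|\cT^k(P)-P^*\|_2&\le\frac{\lambda_{\max}(W)}{\lambda_{\min}(W)}\,r^{2k}\|P-P^*\|_2.\label{eq:2}
\end{align}
\end{theorem}
\begin{proof}
By~\eqref{eq:lyap}, every symmetric $E$ satisfies
\begin{equation}\label{eq:decay}
(M^k)^TEM^k\preceq r^{2k}\|E\|_WW.
\end{equation}
Together with~\eqref{eq:cone}, this gives~\eqref{eq:W}. Then~\eqref{eq:2} follows from $\lambda_{\min}(W)\|E\|_W\le\|E\|_2\le\lambda_{\max}(W)\|E\|_W$.
\end{proof}

Theorem~\ref{thm:lower} already applies to every $P\succ0$. A singular initial matrix meets its hypothesis after at most $n$ steps.

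\begin{theorem}[Global convergence]\label{thm:global}
For every $P\succeq0$ and $k\ge0$,
\begin{align}
\cT^k(0)-P^*&\preceq\cT^k(P)-P^*\nonumber\\
&\preceq(M^k)^T(P-P^*)M^k.\label{eq:sandwich}
\end{align}
Moreover, there is $c\ge1$, independent of $P$ and $k$, such that
\begin{equation}\label{eq:zero}
\cT^{n+k}(0)-P^*\succeq(1-c)(M^k)^TP^*M^k.
\end{equation}
Hence all three terms in~\eqref{eq:sandwich} tend to zero exponentially.
\end{theorem}
\begin{proof}
Monotonicity of $\cT$ and Theorem~\ref{thm:upper} give~\eqref{eq:sandwich}. By Theorem~\ref{thm:lower}, \eqref{eq:zero} holds as soon as $P^*\preceq c\cT^n(0)$. Both matrices are positive semidefinite, so such a $c$ exists if $\ker\cT^n(0)\subseteq\ker P^*$.

Let $v_0\in\ker\cT^n(0)$. Expanding the definition of $\cT$ gives
\[
0=v_0^T\cT^n(0)v_0=\sum_{t=0}^{n-1}\gamma^tv_t^T\Lambda v_t
\]
for a trajectory $v_t=(x_t,u_t)$ of the system. Thus $u_t=0$ and $CA^tx_0=0$ for $t<n$. By the Cayley--Hamilton theorem, $CA^tx_0=0$ for all $t$, and so $A^tx_0\to0$. Iterating~\eqref{eq:greedy} with the zero gain gives $P^*\preceq\cL_0^j(P^*)$, whence
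\[
v_0^TP^*v_0\le\gamma^j(A^jx_0)^TP^*_{11}(A^jx_0)\to0.
\]
Therefore $P^*v_0=0$.
\end{proof}

\begin{corollary}\label{cor:global}
With $c$ as in Theorem~\ref{thm:global}, for every $P\succeq0$ and $k\ge0$,
\begin{align*}
-(c-1)\|P^*\|_W\,r^{2k}W&\preceq\cT^{n+k}(P)-P^*\\
&\preceq\|P-P^*\|_W\,r^{2(n+k)}W.
\end{align*}
\end{corollary}
\begin{proof}
Apply~\eqref{eq:decay} to~\eqref{eq:sandwich} and~\eqref{eq:zero}.
\end{proof}

The left inequality implies~\cite[Proposition~1]{lee}, with $N_1=n$, $N_2=0$ and without the additive term $\varepsilon_1$ that appears there. In particular, slow progress of Q-VI from below $P^*$ is only a transient: the error is $O(r^{2k})$ for every $r>\rho(M)$.

\section{Policy Iteration}\label{sec:pi}

For $F\in\cF_\gamma$, the iterates $\cL_F^j(Y)$ converge, for every $Y$, to the unique fixed point of $\cL_F$, namely
\[
S_F:=\sum_{t=0}^\infty(M(F)^t)^T\Lambda M(F)^t\succeq\Lambda.
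\]
Q-PI, stated in Algorithm~\ref{alg:pi}, iterates the map $\cH(P):=S_{K(P)}$, which is defined when $K(P)\in\cF_\gamma$.

\begin{algorithm}[h]
\caption{Q-PI}\label{alg:pi}
\begin{algorithmic}[1]
\State Choose $F_0\in\cF_\gamma$.
\For{$k=0,1,\ldots$}
\State $P_k=S_{F_k}$ and $F_{k+1}=K(P_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The following classical comparison~\cite{hewer,puterman} shows that every step is defined and does at least as well as a step of Q-VI.

\begin{lemma}\label{lem:pi}
If $P=S_F$ with $F\in\cF_\gamma$, then $K(P)\in\cF_\gamma$ and $\cH(P)\preceq\cT(P)\preceq P$.
\end{lemma}
\begin{proof}
By~\eqref{eq:greedy}, $\cL_{K(P)}(P)=\cT(P)\preceq\cL_F(P)=P$. Hence $K(P)\in\cF_\gamma$ by Lemma~\ref{lem:stab}, and the sequence $\cL_{K(P)}^j(P)$, $j\ge1$, decreases from $\cT(P)$ to $\cH(P)$.
\end{proof}

\begin{theorem}[Global convergence of Q-PI]\label{thm:pi}
If $P=S_F$ with $F\in\cF_\gamma$, then $P\succeq P^*$, and for all $k\ge0$,
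\[
0\preceq\cH^k(P)-P^*\preceq(M^k)^T(P-P^*)M^k.
\]
Moreover, \eqref{eq:W} and~\eqref{eq:2} hold with $\cH$ in place of $\cT$.
\end{theorem}
\begin{proof}
For every $F'\in\cF_\gamma$, iterating~\eqref{eq:greedy} gives $P^*\preceq\cL_{F'}^j(P^*)\to S_{F'}$. With Lemma~\ref{lem:pi} and monotonicity of $\cT$, induction gives $P^*\preceq\cH^k(P)\preceq\cT^k(P)$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:norm}.
\end{proof}

Finally, we verify that~\eqref{eq:bellman} has a solution, following Hewer~\cite{hewer}. Lemmas~\ref{lem:orth}--\ref{lem:pi} do not involve $P^*$, and $\cF_\gamma$ is nonempty by stabilizability. The iterates of Q-PI satisfy $\Lambda\preceq P_{k+1}\preceq\cT(P_k)\preceq P_k$. They therefore converge, and the limit solves~\eqref{eq:bellman} because $\cT$ is continuous where $P_{22}\succ0$. Theorem~\ref{thm:global}, applied to any second solution, shows that the solution is unique.

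\section{Example}\label{sec:example}

The following example illustrates the bounds and shows why the norm of~\cite{lee} has to be changed. Take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=3,\quad\gamma=1.
\]
Then $P^*=\diag(1,2,5)$ and $F^*=0$. In the standard basis, $Me_1=0$, $Me_2=e_1$ and $Me_3=e_2$, so $\rho(M)=0$. The gain $F=\begin{bmatrix}-1/2&1\end{bmatrix}$ gives $A+BF$ the eigenvalues $(1\pm i)/2$, and substitution in $P=\cL_F(P)$ confirms that
\[
P:=S_F=P^*+E,\qquad
E=\begin{bmatrix}0&0&0\\0&3&-4\\0&-4&7\end{bmatrix}\succeq0.
\]
Here $K(P)=\begin{bmatrix}0&1/3\end{bmatrix}$, and
\[
\cH(P)-P^*=\tfrac58e_3e_3^T,\qquad
\cT(P)-P^*=\tfrac53e_3e_3^T.
\]
Both errors lie between $0$ and $M^TEM=3e_3e_3^T$, as Theorems~\ref{thm:lower} and~\ref{thm:pi} require.

In~\cite[Theorems~3 and~6]{lee}, inequality~\eqref{eq:W} is asserted for $\cT$ and $\cH$ in the norm
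\[
N_W(X):=\sqrt{\lambda_{\max}(X^TWX)}.
\]
Let $r=\varepsilon=1/10$, and let $W=(w_{ij})$ be any matrix satisfying~\eqref{eq:lyap}. The $(3,3)$ entry of~\eqref{eq:lyap} gives $w_{22}\le w_{33}/100$. The first row of $E$ vanishes and $\|E\|_2\le10$, so
\[
r^2N_W(E)\le\tfrac1{10}\sqrt{w_{22}+w_{33}}<0.11\sqrt{w_{33}}.
\]
On the other hand, $N_W(e_3e_3^T)=\sqrt{w_{33}}$. Since $5/3>5/8>0.11$, both assertions fail at $k=1$ for every admissible $W$.

Reading the norm as the operator norm $\|W^{1/2}XW^{-1/2}\|_2$ does not make them valid for all admissible weights. For $W=\diag(10^{-4},10^{-2},1)$, the left-hand sides are $5/3$ and $5/8$, while the right-hand side is below $0.41$. With the same $W$ and the norm~\eqref{eq:norm}, the left-hand sides are unchanged and the right-hand side is at least $3$.

\section*{Conclusion}

Under Assumption~\ref{ass}, the error of Q-VI is controlled on both sides by policy evaluation for the optimal gain. The upper bound is the usual suboptimality estimate, and the lower bound is the block identity~\eqref{eq:block}. Together they prove the convergence theorems of~\cite{lee}, with the weighted norm corrected. They give exponential convergence of Q-VI from every positive semidefinite matrix and of Q-PI from every stabilizing gain.

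\end{document}
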